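\documentclass{article}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A First-Derivative Proof of Consistency for Dynamic Network Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the consistency theorem of Wang, Cao and Pei for spline embeddings of a dynamic network. Their estimator maximizes a logistic log-likelihood with ridge, roughness and K-means penalties, and the last of these can make the objective neither concave nor differentiable. We show that, outside a small ball, the objective decreases along every ray leaving the true coefficients. This yields at once the existence of a global maximizer and the convergence rate of every local maximizer. The proof uses an identity for odds, the inequality $e^{v}\ge 1+v$, and one variance calculation. It needs no Taylor expansion, and two of the five original assumptions can be dropped.
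\end{abstract}

\section{Introduction}
\label{sec:introduction}

This note concerns the estimation of node embeddings in a network whose links change over time. In the model of \citet{WCP}, each node has a sending function, expanded in a spline basis, and a receiving vector. Inner products of these embeddings give the log-odds of the links. The main theoretical result of that paper, its Theorem~1, holds the receiving vectors fixed and states that, with $n$ snapshots, the penalized likelihood has a maximizer $\hat\gamma$ near the true spline coefficients $\gamma_0$ satisfying
\begin{equation}
  \|\hat\gamma-\gamma_0\|=O_p(n^{-1/2}+\xi_n).
  \label{eq:target}
\end{equation}
Here $\xi_n$ measures the slope of the penalty at $\gamma_0$. The argument given there follows \citet{FanLi}. It expands the objective to second order on a shrinking sphere and compares the orders of six terms, using an assumption on third derivatives and the band structure of the spline matrices.

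Several general methods shorten arguments of this type when the loss is convex. \citet{HjortPollard} upgrade a pointwise quadratic approximation to a uniform one. \citet[Propositions~1 and~2]{Bach} controls the third derivative of the logistic loss by the second and deduces an error bound in terms of the gradient at the target. \citet[Theorem~3.1]{Kuchibhotla} obtains such a bound from the Banach fixed point theorem, and \citet{CLM} use a lower bound for the Hessian throughout a neighborhood. All of these methods require second-order control of the loss near the target, and a further step is needed to accommodate a nonconvex clustering penalty.

We work only with the sign of the derivative along rays from $\gamma_0$. This has three benefits. First, the sign follows from elementary algebra, so there is no remainder to estimate. Second, a maximum of decreasing functions is decreasing, whereas a maximum of concave functions need not be concave. The objective is a maximum over cluster labelings, so the argument passes directly to it. Third, the sign is controlled along the whole ray. The conclusion therefore covers the global maximizers and all local ones, with no separate argument for distant points.

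The ingredients have precedents. Locating a root of a score equation through its sign on a sphere is classical; see \citet{AitchisonSilvey} and \citet{Portnoy}. Our scalar inequality~(\ref{eq:scalar}) is contained in Lemma~9 of \citet{Faury}, who derive it from self-concordance; we verify it by algebra. For a single labeling, our error bound is of the same kind as that of \citet{Bach}. The description of a clustering penalty by one quadratic form for each partition appears in \citet{Jacob}. The contribution here is to combine these ideas, through monotonicity along rays, into a short and complete proof of~(\ref{eq:target}). None of the cited results is assumed.

Section~\ref{sec:methods} recalls the model and the estimator. Section~\ref{sec:theory} states and proves the theorem, and Section~\ref{sec:discussion} discusses its scope.

\section{Method}
\label{sec:methods}

A directed network on $M$ nodes is observed at times $t_1,\dots,t_n\in[0,T]$. As in the likelihood of \citet{WCP}, the link indicators $A_{jk}(t_i)\in\{0,1\}$ are independent. As in their theorem, $n\to\infty$ while $M$, the receiving vectors $\beta_1,\dots,\beta_M\in\mathbb{R}^R$, the spline basis $\phi=(\phi_1,\dots,\phi_D)^\top$ and the number $L$ of clusters stay fixed. We write $\|\cdot\|$ for the Euclidean norm and $I$ for an identity matrix.

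\subsection{Model Specification}

Let $\gamma_j\in\mathbb{R}^{RD}$ hold the coefficients of the sending function of node $j$, and let $\gamma$ stack $\gamma_1,\dots,\gamma_M$. For a triple $s=(i,j,k)$, put $Y_s=A_{jk}(t_i)$, and let $x_s$ have $j$-th block $\beta_k\otimes\phi(t_i)$ and all other blocks zero. Splines are bounded on $[0,T]$, so $\|x_s\|\le K$ for a constant $K>0$. The model assigns the link $s$ the probability $\sigma(x_s^\top\gamma)$, where $\sigma(a)=e^a/(1+e^a)$. The log-likelihood and its gradient are
\begin{equation}
  \cL(\gamma)=\sum_s\bigl\{Y_s\,x_s^\top\gamma-\log(1+e^{x_s^\top\gamma})\bigr\},
  \qquad
  \nabla\cL(\gamma)=\sum_s\bigl\{Y_s-\sigma(x_s^\top\gamma)\bigr\}x_s .
  \label{eq:score}
\end{equation}

\subsection{Model Estimation}

Let $\Phi=I_R\otimes\int_0^T\phi\phi^\top dt$ and $\Phi_2=I_R\otimes\int_0^T\phi''(\phi'')^\top dt$. The first matrix is positive definite and the second is positive semidefinite. Write $\|v\|_\Phi^2=v^\top\Phi v$. Apart from terms involving only the $\beta_k$, the objective is $\cL_\lambda=\cL-wP$, where
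\begin{equation*}
  P(\gamma)=\lambda_0\min_{\theta_1,\dots,\theta_L}\sum_{j=1}^M\min_{1\le l\le L}\|\gamma_j-\theta_l\|_\Phi^2
  +\sum_{j=1}^M\gamma_j^\top(\lambda_1\Phi+\lambda_2\Phi_2)\gamma_j
\end{equation*}
and the tuning parameters $\lambda_0,\lambda_1,\lambda_2\ge0$ depend on $n$. The objective of \citet{WCP} has $w=1$. We also treat $w=n$, which is the scaling of \citet{FanLi} and the one in which the term $\xi_n$ matters.

For a labeling $z\in\{1,\dots,L\}^M$, the best center for a nonempty cluster $l$ is the mean $\theta_l^z(\gamma)$ of the $\gamma_j$ with $z_j=l$. Define
\begin{equation*}
  C_z(\gamma)=\sum_{j=1}^M\|\gamma_j-\theta^z_{z_j}(\gamma)\|_\Phi^2,
  \qquad
  P_z(\gamma)=\lambda_0C_z(\gamma)+\sum_{j=1}^M\gamma_j^\top(\lambda_1\Phi+\lambda_2\Phi_2)\gamma_j .
\end{equation*}
These are convex quadratics, because the means are linear in $\gamma$. Minimizing over the centers before the labels gives $P=\min_zP_z$, that is,
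\begin{equation}
  \cL_\lambda=\max_z Q_z,\qquad Q_z=\cL-wP_z .
  \label{eq:max}
\end{equation}

Finally, let $Z_0=\{z:P_z(\gamma_0)=P(\gamma_0)\}$ be the set of labelings that are optimal at $\gamma_0$, and put
\begin{equation*}
  \xi_n=\max_{z\in Z_0}\|\nabla P_z(\gamma_0)\| .
\end{equation*}
The $j$-th block of this gradient is $2\{\lambda_0\Phi(\gamma_{0j}-\theta_l)+\lambda_1\Phi\gamma_{0j}+\lambda_2\Phi_2\gamma_{0j}\}$, with $\theta_l$ the center assigned to node $j$. The vector in braces is the one whose size defines $\xi_n$ in \citet{WCP}. The choice of norm does not affect the order, since the dimension is fixed. If $P$ is differentiable at $\gamma_0$, as they assume, then $\xi_n=\|\nabla P(\gamma_0)\|$, because $P_z-P$ has a minimum at $\gamma_0$ for each $z\in Z_0$.

\section{Theoretical Properties}
\label{sec:theory}

The nonrandom target $\gamma_0$ is allowed to depend on $n$. With $p_s=\sigma(x_s^\top\gamma_0)$, we assume the following.
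\begin{itemize}
  \item[(B1)] The vector $\gamma_0$ stays bounded, and $\lambda_0,\lambda_1,\lambda_2\to0$.
  \item[(B2)] There is a constant $\kappa>0$ such that $n^{-1}\sum_sp_s(1-p_s)x_sx_s^\top\succeq\kappa I$ for all large $n$.
  \item[(B3)] Either $\cL_\lambda$ is differentiable at $\gamma_0$ and $\E\nabla\cL_\lambda(\gamma_0)=0$, or $\E\nabla\cL(\gamma_0)=0$.
\end{itemize}

These conditions hold in the setting of \citet{WCP}. The first alternative in (B3) is their definition of the true coefficients, and the second covers data generated by the model at $\gamma_0$. Their (A1) bounds the embedding functions, and hence $\gamma_0$ because $\Phi\succ0$. Their (A2) is the rest of (B1). Given (A2), their (A3) says that $n^{-1}\epsilon^\top W\epsilon$ has a positive definite limit, where $\epsilon$ has rows $(\beta_k\otimes\phi(t_i))^\top$ and $W$ is a diagonal matrix of Bernoulli variances. Since $W\preceq I/4$, we have $n^{-1}\epsilon^\top\epsilon\succeq cI$ for some $c>0$ and all large $n$. The log-odds $x_s^\top\gamma_0$ are bounded, so $p_s(1-p_s)\ge c'>0$. The matrix in (B2) is block diagonal, and each block is at least $c'n^{-1}\epsilon^\top\epsilon$, which gives (B2). This deduction applies whether $\epsilon$ contains the rows for one $k$, as printed in (A3), or for all $k$. The latter reading is needed when $R>1$, since the rows for one $k$ have rank at most $D$. We do not impose their (A4), on third derivatives, or their (A5), on equally spaced knots.

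\begin{theorem}
\label{thm:main}
Assume (B1)--(B3) and let $w\in\{1,n\}$. With probability tending to one, $\cL_\lambda$ has a global maximizer. Moreover, the following bounds hold uniformly over all local maximizers $\hat\gamma$ of $\cL_\lambda$.
\begin{itemize}
  \item[(a)] If $w=1$, then $\|\hat\gamma-\gamma_0\|=O_p(n^{-1/2})$.
  \item[(b)] If $w=n$ and $\gamma_0$ does not depend on $n$, then $\|\hat\gamma-\gamma_0\|=O_p(n^{-1/2}+\xi_n)$.
\end{itemize}
\end{theorem}

Existence and part (a) contain Theorem~1 of \citet{WCP}, and show that $\xi_n$ can be omitted from~(\ref{eq:target}) for their objective. Part (b) gives~(\ref{eq:target}) for a penalty that is $n$ times larger. The data take finitely many values for each $n$, so no question of measurability arises.

\medskip
\noindent{\bf Proof.}
For real $a$ and $v$, put $p=\sigma(a)$ and $q=\sigma(a+v)$. Then
\begin{equation}
  v(q-p)\ \ge\ p(1-p)\,\frac{v^2}{1+|v|}.
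  \label{eq:scalar}
\end{equation}
Indeed, replacing $(a,v)$ by $(-a,-v)$ changes neither side, so we may take $v\ge0$. The odds ratio $q(1-p)/\{p(1-q)\}$ equals $e^v$, so $q-p=q(1-p)(1-e^{-v})$. Now use $q\ge p$ and $e^{-v}\le1/(1+v)$.

Let $\delta_z=n^{-1}\|\nabla Q_z(\gamma_0)\|$ and $\delta=\max_z\delta_z$. The centered score $S=n^{-1}\sum_s(Y_s-\E Y_s)x_s$ satisfies $\E\|S\|^2\le M^2K^2/(4n)$ by independence, so $\|S\|=O_p(n^{-1/2})$. Either alternative in (B3) gives $\|\E\nabla\cL(\gamma_0)\|\le w\xi_n$. Hence
\begin{equation}
  \delta_z\le\|S\|+\frac wn\bigl\{\xi_n+\|\nabla P_z(\gamma_0)\|\bigr\}.
  \label{eq:delta}
\end{equation}
By (B1), the term in braces tends to zero for each of the finitely many $z$. The event $K\delta\le\kappa/2$ therefore has probability tending to one. We work on this event, with $n$ large enough for (B2).

Take a vector $u$ of length $r>0$. Convexity gives $u^\top\nabla P_z(\gamma_0+u)\ge u^\top\nabla P_z(\gamma_0)$. Using~(\ref{eq:score}), and then~(\ref{eq:scalar}) and (B2) with $|x_s^\top u|\le Kr$, we obtain
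\begin{equation}
  \frac1n\,u^\top\nabla Q_z(\gamma_0+u)
  \ \le\ \delta_zr-\frac1n\sum_s(x_s^\top u)\bigl\{\sigma(x_s^\top\gamma_0+x_s^\top u)-p_s\bigr\}
  \ \le\ \delta_zr-\frac{\kappa r^2}{1+Kr}.
  \label{eq:ray}
\end{equation}
This is negative when $r>2\delta_z/\kappa$, since then $\delta_z+K\delta_zr<\kappa r$. Thus $Q_z$ is strictly decreasing along every ray from $\gamma_0$ beyond the distance $2\delta_z/\kappa$. A maximum of finitely many strictly decreasing functions is strictly decreasing, so by~(\ref{eq:max}) the same holds for $\cL_\lambda$ beyond the distance $2\delta/\kappa$. Consequently, all local maximizers of $\cL_\lambda$ lie in the ball $\|\gamma-\gamma_0\|\le2\delta/\kappa$. The maximum over this ball is attained, by continuity, and is a global maximum. When $w=1$, inequality~(\ref{eq:delta}) gives $\delta=O_p(n^{-1/2})$. This proves existence and (a).

For (b), note that the $C_z$ are finitely many continuous functions that do not depend on $n$. There is thus a fixed $\rho>0$ such that, for $\|\gamma-\gamma_0\|<\rho$, any labeling that minimizes $C_z(\gamma)$ also minimizes $C_z(\gamma_0)$. With probability tending to one we have $2\delta/\kappa<\rho$, and then each local maximizer $\hat\gamma$ satisfies $\cL_\lambda(\hat\gamma)=Q_z(\hat\gamma)$ for some $z\in Z_0$. As $Q_z\le\cL_\lambda$, the point $\hat\gamma$ is also a local maximizer of $Q_z$. By~(\ref{eq:ray}) and~(\ref{eq:delta}),
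\begin{equation*}
  \|\hat\gamma-\gamma_0\|\le\frac{2\delta_z}{\kappa}\le\frac2\kappa\bigl(\|S\|+2\xi_n\bigr).
  \tag*{$\square$}
\end{equation*}

\begin{remark}
{\rm
\citet{WCP} write their calculation for one generic node with given centers $\theta_1,\dots,\theta_L$. Theorem~\ref{thm:main} also holds in that form, with the $\xi_n$ of that node alone. Restrict the sums over $s$ to its outgoing links, let $z$ range over $\{1,\dots,L\}$, and take $C_z(\gamma)=\|\gamma-\theta_z\|_\Phi^2$. The proof is unchanged, since it only requires the $C_z$ to be finitely many convex quadratics that do not depend on $n$.
}
\end{remark}

\begin{remark}
{\rm
Part (a) allows $\gamma_0$ to vary with $n$. So does part (b) if one retains (A4), in the form that $P$ is twice continuously differentiable on an open ball $U$ of fixed radius $\rho$ about $\gamma_0$. To see this, let $T_\gamma$ be the quadratic polynomial that agrees with $P$ to second order at $\gamma\in U$. The finitely many closed sets $\{P=P_z\}$ cover $U$, so the union of their interiors is dense in $U$. On that union, $T_\gamma$ is one of the $P_z$. Since $\gamma\mapsto T_\gamma$ is continuous and $U$ is connected, $T_\gamma$ is a single $P_z$ throughout $U$. Hence $\cL_\lambda=Q_z$ on $U$ with $z\in Z_0$, and the last paragraph of the proof applies with this $z$.
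}
\end{remark}

\section{Conclusions and Discussion}
\label{sec:discussion}

The consistency theorem of \citet{WCP} follows from the single estimate~(\ref{eq:ray}) for the derivative along a ray. Because monotonicity survives the maximum over labelings, the argument locates every local maximizer even when the cluster centers are optimized together with the coefficients. Independence enters only through the bound $\|S\|=O_p(n^{-1/2})$, so the theorem also holds for dependent links whenever that bound does.

Like the original theorem, the result keeps the receiving vectors, the number of nodes and the spline basis fixed. Estimating both embeddings jointly is a different problem, since the likelihood identifies them only up to an invertible linear transformation, and it is not addressed here.

\end{document}
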